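\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
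\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{Optimizing quantization for iterated Lasso recovery:\\ the sharp error exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter concerns the recovery of a point of a convex set $K$ from $M$ Gaussian measurements, all passed through the same $Q$-valued function. One Lasso with the best such function has error of order $M^{-1/2}$, and no decoder improves on $M^{-1}$ when the quantization cells are intervals. We construct a quantization function and an efficient decoder with error $Q^{-M/((1+\delta)d)}$ at high oversampling. Here $d$ bounds the effective dimension of $K$, $\delta>0$ is arbitrary, and $Q=2$ is allowed. The exponent is optimal among all encodings by $M$ symbols. The quantizer uses no dither, memory or knowledge of $K$. If its output passes through a noisy channel, the scheme attains the Shannon capacity of that channel.
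\end{abstract}

\section{Introduction}\label{intro}

Let $\bx$ be an unknown point of a known set $K\subset\R^N$, let $\bPhi\in\R^{M\times N}$ be a standard Gaussian matrix, and suppose that we observe
\begin{equation}\label{model}
y_i=f((\bPhi\bx)_i),\qquad i=1,\dots,M,
\end{equation}
where $f$ takes $Q$ values. Typical sets $K$ are subspaces and balls of the $\ell_1$ or nuclear norm. The usual estimator is the $K$-Lasso,
\begin{equation}\label{lasso}
\text{minimize }\ \|\bPhi\bx'-\by\|_2\quad\text{over}\quad \bx'\in K,
\end{equation}
whose error Plan and Vershynin \cite{PV} bounded in terms of an effective dimension $d(K)$.

Gu, Tu, Shi, Case, Needell and Plan \cite{Gu} chose $f$ to optimize this bound; see also \cite{TAH}. They minimize the mean squared quantization error subject to $\mu:=\E[f(g)g]=1$, with $g$ standard normal. For unit norm signals their argument gives\footnote{The bound displayed in \cite{Gu} has $Q^{-2}$ in place of $Q^{-1}$. That is the order of the variance of $f(g)-g$, whereas the bound of \cite{PV} involves the standard deviation. Compare Proposition \ref{lower}(i).}
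\begin{equation}\label{old}
\|\bx'-\bx\|_2\lesssim \big(Q^{-1}\sqrt{d(K)}+1\big)/\sqrt M .
\end{equation}
Other decoders do better. Chen and Yuan \cite{CY} attain error $s/(QM)$, up to logarithms, for $s$-sparse signals, which is the limit for quantizers whose cells are intervals \cite{GVT,CY}.

Exponential decay is known if the quantizer may use feedback, either through adaptive thresholds \cite{BFNPW} or through noise shaping. With the latter, Chou and G\"unt\"urk \cite{CG} reach the nearly optimal error $\sqrt k\,Q^{-(1-\delta)M/k}$ on the unit ball of $\R^k$. Without feedback, Boufounos \cite{B12} showed that a dithered periodic one-bit quantizer determines such a signal up to $O(\sqrt k\,2^{-(1-\delta)M/(2k)})$, but that result has no efficient decoder. His hierarchical scheme \cite{B11} gives different step sizes to different measurements and decodes from coarse to fine by convex programs. Kamilov, Goyal and Rangan \cite{KGR} decode periodic quantizers by message passing when the signal has an i.i.d.\ prior.

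We show that the optimal exponent can be reached efficiently within the model \eqref{model}. For every $Q\ge2$, $\delta>0$ and small $\varepsilon$, we construct one function $f$ for which
\begin{equation}\label{count}
M\ \ge\ (1+\delta)\,d(K)\,\log_Q(1/\varepsilon)
\end{equation}
measurements give error $\varepsilon$, for every closed convex $K$ (Theorem \ref{main}). The decoder solves one $K$-Lasso and then projects onto $K$ a total of $O(\log(1/\varepsilon))$ times. For large $Q$, repeated $K$-Lassos suffice and $K$ need not be convex. The constant $1$ in \eqref{count} cannot be lowered. With noisy symbols, the channel capacity takes the place of $\log Q$ (Theorem \ref{robust}). We know of no earlier memoryless quantizer of i.i.d.\ Gaussian measurements for which an efficient decoder is proved to reach this exponent, even when $K$ is a subspace.

Periodic quantization and coarse-to-fine decoding are taken from \cite{B12,B11}. Two further ingredients are needed. First, the value of a measurement selects the scale at which it is quantized, so that one function serves all scales. Second, each measurement is reused as the error shrinks, and de Bruijn's identity \cite{Stam} shows that its contributions add up to exactly $\log Q$. Related balances underlie capacity-achieving superposition codes \cite{RGV} and spatial coupling \cite{DJM}. We handle the reuse with a batch version of the self-avoiding cavity iteration \cite{CT} and with Gaussian conditioning \cite{Bolt,BM}.

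\section{Preliminaries and Model}\label{sec2}

\paragraph{Preliminaries}
We write $g$ and $\bg$ for a standard normal variable and vector, and $\varphi_r$ for the density of $rg$. The rows of $\bPhi$ are $\ba_i$. The nearest point map onto a closed convex set $V$ is $P_V$, and $P_V^\perp=I-P_V$ for a subspace. Logarithms without a base are natural. The set $K$ is always closed and contains $\bx$.

\begin{defn}[see \cite{PV}]
Let $D=\{\tau\bh:\tau\ge0,\ \bh\in K-\bx\}$ be the tangent cone of $K$ at $\bx$. Put
\[
\|\bu\|_D:=\sup\{\langle\bu,\bh\rangle:\bh\in D,\ \|\bh\|_2\le1\},\qquad d(K):=(\E\|\bg\|_D)^2 .
\]
\end{defn}

The function $\|\cdot\|_D$ is subadditive and positively homogeneous, and $0\le\|\bu\|_D\le\|\bu\|_2$. Gaussian concentration gives
\begin{equation}\label{conc}
\Prob\big(\|\bg\|_D>\sqrt{d(K)}+t\big)\le e^{-t^2/2}.
\end{equation}
If $\bx+\bh$ solves the $K$-Lasso with matrix $\bA$ and data $\bA\bx+\be$, then comparison with $\bx$ gives
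\begin{equation}\label{basic}
\|\bA\bh\|_2^2\le2\langle\be,\bA\bh\rangle\le 2\|\bA^T\be\|_D\|\bh\|_2 .
\end{equation}
If $K$ is convex and $\bx+\bh=P_K(\bx+\bu)$, then $\|\bh\|_2^2\le\langle\bu,\bh\rangle$, and so
\begin{equation}\label{proj}
\|P_K(\bx+\bu)-\bx\|_2\le\|\bu\|_D .
\end{equation}
Besides the inequalities of Chernoff, Hoeffding and Bernstein \cite[Ch.~2]{Ver}, we use the following result.

\begin{thm}[Gordon \cite{Gor}]\label{gordon}
Let $\bG$ be an $n\times N$ standard Gaussian matrix and $t>0$. With probability at least $1-e^{-t^2/2}$, every $\bh\in D$ satisfies $\|\bG\bh\|_2\ge(\sqrt{n-1}-\sqrt{d(K)}-t)\|\bh\|_2$.
\end{thm}

\paragraph{Model}
Fix $Q\ge2$, $\delta\in(0,1)$ and $R\ge1$. The norm of $\bx$ is unknown, but lies in $[1/R,R]$. For a target accuracy $\varepsilon$, set
\[
\gamma=\frac{\delta}{40},\qquad \ell=\log\frac1\varepsilon,\qquad \cI=\log Q,\qquad d=\frac{M\cI}{(1+\delta)\ell}.
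\]
Thus \eqref{count} says that $d\ge d(K)$. Constants $C,c>0$ depend only on $Q,\delta,R$. The symbol $o(1)$ refers to $\varepsilon\to0$, uniformly in everything except $Q,\delta,R$, and $\varepsilon$ is always taken small enough. An event is \emph{very likely} if it fails with probability at most $Ce^{-cd}$.

The quantizer has design constants $\kappa\in(0,1)$, $J\in\mathbb N$ and $\lambda_1,\dots,\lambda_J>0$, which will be chosen in terms of $Q$ and $\delta$. Let
\[
\rho_j=\ell^{-1/3}\kappa^j,\qquad \Delta_{j,k}=\lambda_k\rho_j,\qquad \omega=\ell^{-1/9},\qquad L_0=\lceil\ell^{1/9}\rceil ,
\]
and let $L$ be the least integer with $\rho_L\le\varepsilon$. Then $L_0<L\le\ell/\log(1/\kappa)$. Cut $[0,\omega)$ into half-open intervals: one of length $\gamma\omega$, and one of length $w_j$ for each pair $(j,k)$ with $0\le j<L$ and $1\le k\le J$, where
\[
w_j=\frac{\gamma\omega}{JL_0}\quad(j<L_0),\qquad w_j=\frac{(1-2\gamma)\omega}{J(L-L_0)}\quad(j\ge L_0).
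\]
Extending these intervals with period $\omega$ partitions $\R$ into \emph{zones} $Z_*$ and $Z_{j,k}$. Let $\phi(\theta)=\lfloor\theta\rfloor\bmod Q$, regarded as a function on the circle $\T=\R/Q\Z$. Our quantization function is
\begin{equation}\label{fdef}
f(t)=\begin{cases}\one\{t>1\},& t\in Z_*,\\ \phi(t/\Delta_{j,k}),& t\in Z_{j,k}.\end{cases}
\end{equation}
It is a step function with values in $\{0,\dots,Q-1\}$, and it does not depend on $K$, $M$ or $N$.

Write $\bar\jmath=0$ for $j<L_0$ and $\bar\jmath=L_0$ otherwise. Since $\rho_0/w_0\le C\ell^{-1/9}$ and $\rho_{L_0}/w_{L_0}\le C\ell^{10/9}\kappa^{L_0}$, we have
\begin{equation}\label{scales}
\max_j\rho_{\bar\jmath}/w_j=o(1),\qquad \max_{j,k}\Delta_{j,k}/w_j=o(1).
\end{equation}

\section{Theoretical Results}\label{sec3}

\subsection{Limits of one Lasso and of any quantizer}

We begin with two obstructions. The first shows that no choice of $f$ improves the leading term of \eqref{old} in mean square, so the decoder has to do more than solve \eqref{lasso}. The second identifies the best possible exponent.

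\begin{prop}\label{lower}
Let $K$ be a subspace of dimension $k\ge2$, so that $d(K)\le k$.

(i) If $M\ge k+2$, $\|\bx\|_2=1$ and $f$ is any measurable function with $Q$ real values, then the solution of \eqref{lasso} satisfies $\E\|\bx'-\bx\|_2^2\ge(k-1)/(400\,Q^2M)$.

(ii) Suppose an encoder maps $(\bx,\bPhi)$ to $M$ symbols from an alphabet of size $Q$. Suppose a decoder knowing $\bPhi$ recovers each unit vector of $K$ to within $\varepsilon<1$ with probability at least $1/2$. Then $M\ge(k-1)\log_Q(1/\varepsilon)$.
\end{prop}

\begin{proof}
(i) By rotation, take $K=\R^k$ and let $\bx$ be the first basis vector. Write $\bPhi=[\bz\ \bA]$ and $\bx'=(\alpha,\bu)$, and let $P$ project onto $\bz^\perp$. Then $\bu=(P\bA)^\dagger P(\by-\bz)$ and $\alpha=\langle\bz,\by-\bA\bu\rangle/\|\bz\|_2^2$. Condition on $\bz$, which fixes $\by$. Rotation invariance and the mean of the inverse Wishart law give
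\[
\E\|\bu\|_2^2=\frac{(k-1)\|P(\by-\bz)\|_2^2}{(M-1)(M-k-1)} .
\]
The vector $\bA^T\bz$ is centered and independent of $P\bA$, so $\E(\alpha-1)^2\ge\|(I-P)(\by-\bz)\|_2^2/\|\bz\|_2^2$. If $\|\bz\|_2^2\le4M$, the conditional mean squared error is therefore at least $(k-1)\|\by-\bz\|_2^2/(4M^2)$.

Since $f$ has $Q$ values, $\Prob(|f(g)-g|\le1/(4Q))\le0.2$. By Markov's inequality, with probability at least $1-0.25-0.4=0.35$ we have both $\|\bz\|_2^2\le4M$ and $\|\by-\bz\|_2^2\ge M/(32Q^2)$. The claim follows.

(ii) A ball of radius $\varepsilon$ meets $S^{k-1}$ inside a cap of angular radius $\arcsin\varepsilon$. The normalized measure of this cap is
\begin{equation}\label{cap}
\frac{\int_0^\varepsilon s^{k-2}(1-s^2)^{-1/2}\,ds}{2\int_0^1 s^{k-2}(1-s^2)^{-1/2}\,ds}\le\frac{\varepsilon^{k-1}}2 .
\end{equation}
Given $\bPhi$ and any randomness in the decoder, there are at most $Q^M$ outputs. Averaging over a uniform $\bx$ gives $Q^M\varepsilon^{k-1}\ge1$.
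\end{proof}

\subsection{Optimal quantization and reduction to one stage}

\begin{thm}\label{main}
Let $Q\ge2$, $\delta\in(0,1)$ and $R\ge1$. In each of the two cases below, there are design constants and a constant $C=C(Q,\delta,R)$ with the following property. Suppose $\varepsilon\le1/C$, $\bx\in K$, $1/R\le\|\bx\|_2\le R$, and
\[
M\ge(1+\delta)\,d(K)\log_Q(1/\varepsilon).
\]
Let $\by$ follow \eqref{model} with the quantizer \eqref{fdef}. Then a deterministic decoder returns $\hat\bx$ with
\[
\Prob\big(\|\hat\bx-\bx\|_2\le\varepsilon\big)\ge1-C\ell\,e^{-M/(C\ell)},\qquad \ell=\log(1/\varepsilon).
\]

(a) $K$ is any closed set and $Q\ge Q_0(\delta)$. The decoder solves at most $C\ell$ $K$-Lasso problems, on disjoint sets of rows of $\bPhi$.

(b) $K$ is closed and convex, and $Q\ge2$ is arbitrary. The decoder solves one $K$-Lasso problem and computes at most $C\ell$ projections onto $K$.
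\end{thm}

The remaining work is one scalar calibration and at most $CMN$ arithmetic operations and evaluations of fixed scalar functions. We may assume that $d$ exceeds any given constant, since otherwise the probability bound is empty.

Split the rows into three parts, the first two of size $M_0=\lfloor\gamma M\rfloor$. The first part supplies a starting point. We estimate $\|\bx\|_2$ from the frequency of one symbol, much as in \cite{KSW}, and then impose the normalization $\mu=1$ of \cite{Gu}.

\begin{lem}\label{init}
One $K$-Lasso on the first part yields $\bv_0$ such that $\|\bv_0-\bx\|_2\le\rho_0$ is very likely.
\end{lem}

\begin{proof}
Put $p(t)=\one\{f(t)=1\}$, $F(r)=\E p(rg)$ and $\mu_0(r)=\E[p(rg)g]/r$. By \eqref{scales} and $\omega\to0$, the integral of $p$ over any bounded interval tends to that of $\gamma\one_{(1,\infty)}+(1-\gamma)/Q$. As $0\le p\le1$, the same holds for integrals against $L^1$ functions, uniformly over compact subsets of $L^1$. Hence, uniformly on $[1/R,R]$,
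\[
F'(r)\to\gamma\varphi_1(1/r)/r^2,\qquad \mu_0(r)\to\gamma\varphi_1(1/r)/r .
\]
So $F'\ge c$ and $\mu_0\ge c$ there. Also $|\mu_0'|\le C$, because $p$ is bounded.

Let $\bA$ be the matrix of the first part, $\bz=\bA\bx$, $r=\|\bx\|_2$ and $\chi_i=\one\{y_i=1\}$. Choose $\hat r\in[1/R,R]$ so that $F(\hat r)$ is nearest to the average of the $\chi_i$. Let $\bv_0$ solve the $K$-Lasso with matrix $\bA$ and data $\chi_i/\mu_0(\hat r)=:z_i+e_i$.

By Bernstein's inequality, the averages of $\chi_i$, $z_i\chi_i$ and $z_i^2$ are very likely within $\sqrt{d/M_0}$ of $F(r)$, $r^2\mu_0(r)$ and $r^2$. Then $|\hat r-r|\le C\sqrt{d/M_0}$, $|\langle\bz,\be\rangle|\le C\sqrt{dM_0}$ and $\|\be\|_2\le C\sqrt{M_0}$. Given $\bz$, the vector $\be$ is fixed, and $\bA^T\be$ is distributed as
\[
\langle\bz,\be\rangle\,\bx/r^2+\|\be\|_2\big(\bg-\langle\bg,\bx\rangle\bx/r^2\big).
\]
By \eqref{conc}, very likely $\|\bA^T\be\|_D\le C\sqrt{dM_0}$. Since $M_0\ge cd\ell$, Theorem \ref{gordon} shows that very likely $\|\bA\bh\|_2^2\ge M_0\|\bh\|_2^2/4$ on $D$. Now \eqref{basic} gives $\|\bv_0-\bx\|_2\le C\sqrt{d/M_0}\le C\ell^{-1/2}\le\rho_0$.
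\end{proof}

The decoder is not told which zone contains $\langle\ba_i,\bx\rangle$. It guesses the zone from an earlier estimate $\bar\bv$. The next lemma shows that the guess is almost always right and hardly disturbs the law of the row.

\begin{lem}\label{couple}
Fix $(j,k)$ and $\bar\bv$ with $\|\bar\bv-\bx\|_2\le\rho_{\bar\jmath}$. Write $Z=Z_{j,k}$, $w=w_j$ and $\Delta=\Delta_{j,k}$. The event $\{\langle\bg,\bar\bv\rangle\in Z\}$ has probability $(1+o(1))w/\omega$. Let $\ba$ have the standard normal law conditioned on this event. Then $\ba$ can be coupled with a standard normal $\bg$ and a uniform $\Theta\in\T$, independent of each other, so that with probability $1-o(1)$,
\begin{equation}\label{good}
\|\ba-\bg\|_2\le2R\omega,\qquad \langle\ba,\bx\rangle\in Z,\qquad \langle\ba,\bx\rangle/\Delta\equiv\Theta \pmod Q .
\end{equation}
Moreover $\|\ba-\bg\|_2$, and $\langle\ba,\bu\rangle$ for $\|\bu\|_2\le1$, have sub-Gaussian norm at most $C$, and $\E\|\ba-\bg\|_2^2=o(1)$.
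\end{lem}

\begin{proof}
Let $r=\|\bar\bv\|_2\in[1/(2R),2R]$, and write $Z=\Lambda+[0,w)$ with $\Lambda$ a coset of $\omega\Z$. For smooth $H$ and $s\in[0,\omega)$,
\begin{equation}\label{riemann}
\sum_{t\in\Lambda}\Big|\omega H(t+s)-\int_t^{t+\omega}H\Big|\le\omega\int_\R|H'| .
\end{equation}
Take $H=\varphi_r$ and integrate over $s\in[0,w)$ to get the first claim. The choice $H(t)=\varphi_r(t)e^{t^2/(4r^2)}$ shows in the same way that $\xi=\langle\ba,\bar\bv\rangle$ satisfies $\E e^{\xi^2/(4r^2)}\le C$.

Given $\bg$, let $\bg^\perp$ be its component orthogonal to $\bar\bv$, and let $t_0$ be the largest point of $\Lambda$ not exceeding $\langle\bg,\bar\bv\rangle$. With $s$ independent and uniform on $[0,w)$, put
\[
\ba'=\bg^\perp+(t_0+s)\,\bar\bv/r^2 .
\]
Then $\|\ba'-\bg\|_2\le2R\omega$. By \eqref{riemann}, the laws of $t_0+s$ and $\xi$ are within $C\omega$ in total variation. Coupling these two scalars independently of $\bg^\perp$, we realize $\ba=\bg^\perp+\xi\bar\bv/r^2$ with $\Prob(\ba\ne\ba')\le C\omega$.

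Conditionally on $\bg$, the variable $\langle\ba',\bx\rangle/\Delta$ is uniform on an interval of length $w\langle\bar\bv,\bx\rangle/(r^2\Delta)\ge w/(2\Delta)$. Its residue modulo $Q$ is thus within $2Q\Delta/w=o(1)$ of uniform in total variation. A maximal coupling, conditional on $\bg$, produces $\Theta$.

Finally, $\langle\ba',\bx\rangle$ differs from $t_0+s$ by at most $|\langle\bg,\bx-\bar\bv\rangle|+2R\omega\rho_{\bar\jmath}$. This bound is independent of $s$ and has mean at most $2\rho_{\bar\jmath}$. Hence $\Prob(\langle\ba',\bx\rangle\notin Z)\le4\rho_{\bar\jmath}/w=o(1)$, which proves \eqref{good}. The last assertions follow from $\ba-\bg=(\xi-\langle\bg,\bar\bv\rangle)\bar\bv/r^2$, the bound on $\xi$, and the Cauchy--Schwarz inequality.
\end{proof}

The decoder now runs $L$ stages. Stage $j$ receives an estimate $\bv$ and, for each of the zones $Z_{j,1},\dots,Z_{j,J}$, exactly
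\begin{equation}\label{ndef}
n=\Big\lceil(1+25\gamma)\,\frac{d\log(1/\kappa)}{J\cI}\Big\rceil
\end{equation}
rows with their observations. It returns a vector $\bv^+$. We say that the stage \emph{contracts} if $\|\bv^+-\bx\|_2\le\kappa\rho_j$ is very likely whenever $\bv$ is fixed, $\|\bv-\bx\|_2\le\rho_j$, and the rows are independent with the laws in Lemma \ref{couple} for a common $\bar\bv$.

\begin{lem}\label{reduce}
If every stage contracts, then the stages can be combined to give $\|\hat\bx-\bx\|_2\le\varepsilon$ with probability at least $1-C\ell e^{-cd}$.
\end{lem}

\begin{proof}
Label each row of the second part by the zone containing $\langle\ba_i,\bv_0\rangle$. For $j<L_0$, obtain $\bv_{j+1}$ by running stage $j$ on $\bv_j$ and the first $n$ rows with each label $Z_{j,k}$. Then label the third part using $\bv_{L_0}$, and run the remaining stages on it in the same way. Output $\hat\bx=\bv_L$, or $0$ if some stage lacks rows.

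Condition on the vector used to label a part, and suppose it has the required accuracy. It is independent of that part. By Lemma \ref{couple}, the expected number of rows with a given label $Z_{j,k}$, $j\ge L_0$, is at least
\[
(1-o(1))\frac{(1-2\gamma)^2M}{JL}\ge(1-5\gamma)(1+40\gamma)\frac{d\log(1/\kappa)}{J\cI}\ge(1+30\gamma)\frac{d\log(1/\kappa)}{J\cI}.
\]
For $j<L_0$ it is at least $cd\ell^{8/9}$, which is larger still. By Chernoff's inequality, each label is very likely to occur $n$ times.

Given all labels, the rows are independent with the laws in Lemma \ref{couple}. Different stages use different rows, so $\bv_j$ is independent of the rows of stage $j$. Lemma \ref{init} and a union bound over the at most $C\ell$ stages and labels give $\|\bv_j-\bx\|_2\le\rho_j$ for all $j\le L$.
\end{proof}

\subsection{Many levels: repeated $K$-Lasso}

When $Q$ is large, we can undo the reduction modulo $Q$ one measurement at a time, as in \cite{B11}.

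\begin{proof}[Proof of Theorem \ref{main}(a)]
Take $J=1$, $\sigma=Q^{1-\gamma}$, $\lambda_1=1/\sigma$ and $\kappa=Q^{-(1-2\gamma)}$. Then $n\ge(1+25\gamma)(1-2\gamma)d\ge(1+21\gamma)d$, so $\sqrt d\le(1-4\gamma)\sqrt n$. In stage $j$, let $\bA$ be the matrix of rows and let $\Delta=\rho_j/\sigma$. Let $\tilde y_i$ be a point of $\Delta(y_i+Q\Z)$ nearest to $\langle\ba_i,\bv\rangle$. Define $\bv^+$ as the $K$-Lasso solution with matrix $\bA$ and data $(\tilde y_i)$.

Put $\bh=(\bx-\bv)/\rho_j$ and $e_i=\tilde y_i-\langle\ba_i,\bx\rangle$. We always have $|e_i|/\Delta\le Q/2+\sigma|\langle\ba_i,\bh\rangle|$. If $\langle\ba_i,\bx\rangle\in Z_{j,1}$ and $\sigma|\langle\ba_i,\bh\rangle|<Q/2-1$, then $\tilde y_i=\Delta\lfloor\langle\ba_i,\bx\rangle/\Delta\rfloor$, so $|e_i|\le\Delta$. Lemma \ref{couple} therefore gives
\[
\E e_i^2/\Delta^2\le1+\E\big[(Q+\sigma|g|)^2\,\one\{\sigma|g|\ge Q/2-2\}\big]+o(1)\le2
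\]
for $Q\ge Q_0(\delta)$, because $Q/\sigma=Q^\gamma$. By Bernstein's inequality, very likely $\|\be\|_2\le2\Delta\sqrt n$.

Couple the rows independently as in Lemma \ref{couple}, obtaining a standard Gaussian matrix $\bG$. By Bernstein's inequality, very likely $\|\bA-\bG\|_F\le\gamma\sqrt n$. By Theorem \ref{gordon} with $t=\gamma\sqrt n$, very likely $\|\bG\bu\|_2\ge2\gamma\sqrt n\|\bu\|_2$ on $D$. Hence $\|\bA\bu\|_2\ge\gamma\sqrt n\|\bu\|_2$ on $D$, and the first inequality in \eqref{basic} yields
\[
\|\bv^+-\bx\|_2\le4\Delta/\gamma=4\gamma^{-1}Q^{-\gamma}\kappa\rho_j\le\kappa\rho_j
\]
once $Q^\gamma\ge4/\gamma$. Lemma \ref{reduce} finishes the proof.
\end{proof}

\subsection{Any number of levels: reusing the measurements}

The preceding stage gives up a bounded-below number of bits per measurement, which we cannot afford when $Q=2$. We replace hard decisions by score functions and use each row at many noise levels.

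Let $\Theta$ be uniform on $\T$, and let $Y=\phi(\Theta)$. Let $q_\sigma(y,\cdot)$ be the density on $\T$ of $\Theta+\sigma g$ given $Y=y$, with $g$ independent. Primes on functions of $(y,\theta)$ denote derivatives in $\theta$. Define the scaled Fisher information
\[
\cF(\sigma)=\sigma^2\,\E\big[(\log q_\sigma)'(Y,\Theta+\sigma g)^2\big].
\]

\begin{lem}\label{bruijn}
The function $\cF$ is continuous on $(0,\infty)$, and $\int_0^\infty\cF(\sigma)\,d\sigma/\sigma=I(\Theta;Y)=\cI$.
\end{lem}

\begin{proof}
For $\sigma>0$, the density $q_\sigma$ is positive and smooth in $(\sigma,\theta)$, and $\partial_\sigma q_\sigma=\sigma q_\sigma''$. Let $\mathcal H(\sigma)=-\E\int_\T q_\sigma(Y,\theta)\log q_\sigma(Y,\theta)\,d\theta$. Integration by parts gives de Bruijn's identity $d\mathcal H/d\sigma=\cF(\sigma)/\sigma$. The densities are uniformly bounded. They tend to $1/Q$ as $\sigma\to\infty$, and almost everywhere to $q_0$ as $\sigma\to0$. So the integral equals $\log Q-\mathcal H(0)=I(\Theta;Y)$. This is $\log Q$, since $Y$ is uniform and is a function of $\Theta$.
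\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
We construct a stage and show that it contracts.

\medskip\noindent\emph{Parameters.}
By Lemma \ref{bruijn} and Riemann sums, there are $\beta\in(0,\gamma]$ and an integer $W\ge1$ with $\beta\sum_{|k|\le W}\cF(e^{\beta k})\ge(1-\gamma)\cI$. Set
\[
T=\lceil2W/\gamma\rceil,\quad J=T+2W,\quad B=\lceil T/\gamma\rceil,\quad \kappa=e^{-\beta T},\quad \lambda_k=e^{-\beta(k-W-1)} .
\]
Fix the stage $j$ and let $r_t=\rho_je^{-\beta t}$. For $0\le t<T$, put
\[
\sigma_{k,t}=r_t/\Delta_{j,k}=e^{\beta(k-W-1-t)},\qquad \cF_t=\sum_{k=1}^J\cF(\sigma_{k,t})\ge(1-\gamma)\cI/\beta .
\]
The inequality holds because $k-W-1-t$ takes every integer value in $[-W,W]$.

Divide the rows into $B$ batches $\bA_1,\dots,\bA_B$, each having $m=\lfloor n/B\rfloor$ rows from each zone. By \eqref{ndef}, $m\ge(1+24\gamma)d\beta T/(BJ\cI)$. Since $T\ge(1-\gamma)J$ and $B-T\ge(1-\gamma)B$,
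\begin{equation}\label{budget}
(B-T)\,m\,\cF_t\ge(1-\gamma)^3(1+24\gamma)\,d\ge(1+19\gamma)\,d .
\end{equation}

\medskip\noindent\emph{Weights.}
Only an upper bound on the current error is known, so we use a family of smoothed scores. For $\tau,\eta\in[0,1]$ define
\[
\psi_{\sigma,\tau}(y,\theta)=\sigma\,\E\,(\log q_\sigma)'\big(y,\theta+\sigma\sqrt{1-\tau^2}\,g\big),
\]
\[
\mu_{\sigma,\tau}(\eta)=-\sigma\,\E\,\psi_{\sigma,\tau}'(Y,\Theta+\sigma\eta g),\qquad
\zeta_{\sigma,\tau}(\eta)=\E\,\psi_{\sigma,\tau}(Y,\Theta+\sigma\eta g)^2 .
\]
When $\eta=\tau$, the two Gaussian variances add up to $\sigma^2$. Integration by parts then gives $\mu_{\sigma,\tau}(\tau)=\cF(\sigma)$, and Jensen's inequality gives $\zeta_{\sigma,\tau}(\tau)\le\cF(\sigma)$. Both functions are continuous in $(\tau,\eta)$. So there is a finite set $\mathcal G\subset[0,1]$, depending only on $Q$ and $\delta$, such that for every $t$ and $\eta$ some $\tau\in\mathcal G$ satisfies
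\begin{equation}\label{grid}
\sum_k\mu_{\sigma_{k,t},\tau}(\eta)\ge(1-\gamma/2)\cF_t,\qquad \sum_k\zeta_{\sigma_{k,t},\tau}(\eta)\le(1+\gamma/2)\cF_t .
\end{equation}

Consider a batch $b$, a level $t$ and an estimate $\bu$. For a row $i$ of the batch that is assigned to $Z_{j,k}$, put $\sigma_i=\sigma_{k,t}$ and $\theta_i=\langle\ba_i,\bu\rangle/\Delta_{j,k}$. For $\tau\in\mathcal G$ compute
\[
\bs^\tau=\big(\psi_{\sigma_i,\tau}(y_i,\theta_i)\big)_i,\qquad \mu^\tau=-\sum_i\sigma_i\,\psi_{\sigma_i,\tau}'(y_i,\theta_i).
\]
Call $\tau$ \emph{admissible} if $\mu^\tau\ge(1-\gamma)m\cF_t$ and $\|\bs^\tau\|_2^2\le(1+\gamma)m\cF_t$. Let $\bs_b(\bu,t)=\bs^\tau/\mu^\tau$ for the least admissible $\tau$, and let it be $0$ if there is none. The division by $\mu^\tau$ is an empirical form of the restriction $\mu=1$. In all cases,
\begin{equation}\label{snorm}
\|\bs_b(\bu,t)\|_2^2\le\frac{1+\gamma}{(1-\gamma)^2\,m\cF_t}.
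\end{equation}

\medskip\noindent\emph{The stage.}
We define an estimate $\bx_S$ for each $S\subset\{1,\dots,B\}$ with $|S|\ge B-T$. If $|S|=B-T$, let $\bx_S=\bv$. If $|S|=B-T+t+1$ with $0\le t<T$, let
\begin{equation}\label{update}
\bx_S=P_K\Big(\frac1{|S|}\sum_{b\in S}\big(\bx_{S\setminus b}+r_t\bA_b^T\bs_{b,S}\big)\Big),\qquad \bs_{b,S}=\bs_b(\bx_{S\setminus b},t).
\end{equation}
The output is $\bv^+=\bx_{\{1,\dots,B\}}$. This takes at most $2^B$ projections and $B2^{B+1}$ matrix-vector products.

By induction, $\bx_S$ depends only on the batches in $S$. Let $V_b$ be the span of $\bar\bv$, $\bx$ and all $\bx_S$ with $b\notin S$. Then $V_b$ is independent of batch $b$, and $\dim V_b\le2^B+2$. The vector $\bh_{b,S}=(\bx-\bx_{S\setminus b})/r_t$ lies in $V_b$. We treat the components of $\bA_b^T\bs_{b,S}$ in $V_b$ and in $V_b^\perp$ separately.

\medskip\noindent\emph{The component in $V_b$.}
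We claim that very likely, for all pairs $(b,S)$ in \eqref{update},
\begin{equation}\label{bias}
\|\bh_{b,S}\|_2\le1\quad\Longrightarrow\quad\|P_{V_b}\bA_b^T\bs_{b,S}-\bh_{b,S}\|_2\le\gamma .
\end{equation}
Fix a pair and condition on the other batches. This fixes $V_b$ and $\bh=\bh_{b,S}$. Suppose $\eta=\|\bh\|_2\le1$.

On the event \eqref{good} we have $(y_i,\theta_i)=(Y,\Theta-\sigma_i\langle\ba_i,\bh\rangle)$, with $\theta_i$ read modulo $Q$. The finitely many functions $\psi,\psi'$ in use are bounded and Lipschitz in $\theta$. Their values at $(y_i,\theta_i)$ and at $(Y,\Theta-\sigma_i\langle\bg,\bh\rangle)$ therefore differ by $o(1)$ in $L^2$. Gaussian integration by parts gives
\[
\E\big[\psi_{\sigma,\tau}(Y,\Theta-\sigma\langle\bg,\bh\rangle)\,\bg\big]=\mu_{\sigma,\tau}(\eta)\,\bh .
\]
Test against a unit vector, and use the Cauchy--Schwarz inequality and $\E\|\ba_i-\bg\|_2^2=o(1)$. Summing over the rows, we find that
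\[
\E\mu^\tau=m\sum_k\mu_{\sigma_{k,t},\tau}(\eta),\qquad \E\|\bs^\tau\|_2^2=m\sum_k\zeta_{\sigma_{k,t},\tau}(\eta),\qquad \E\bA_b^T\bs^\tau=(\E\mu^\tau)\bh,
\]
each up to an error $o(1)m$, the last in Euclidean norm.

Each of $\mu^\tau$, $\|\bs^\tau\|_2^2$ and the coordinates of $P_{V_b}\bA_b^T\bs^\tau$ in an orthonormal basis of $V_b$ is a sum of $Jm$ independent terms of sub-Gaussian norm at most $C$. Since $m\ge cd$, Hoeffding's inequality shows that very likely all of them lie within any prescribed constant multiple of $m$ from their means. By \eqref{grid}, an admissible $\tau$ then exists. Moreover
\[
\|P_{V_b}\bA_b^T\bs^\tau-\mu^\tau\bh\|_2\le\gamma(1-\gamma)m\cF_t\qquad\text{for all }\tau\in\mathcal G .
\]
Dividing by $\mu^\tau$ for the chosen $\tau$, and taking a union bound over the pairs, proves \eqref{bias}.

\medskip\noindent\emph{The component in $V_b^\perp$.}
We claim that very likely, for all $S$ in \eqref{update},
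\begin{equation}\label{noise}
\Big\|\sum_{b\in S}P_{V_b}^\perp\bA_b^T\bs_{b,S}\Big\|_D\le(1+\gamma)\sqrt d\,\Big(\sum_{b\in S}\|\bs_{b,S}\|_2^2\Big)^{1/2}.
\end{equation}
We expose the matrices gradually. First reveal every $\bA_b\bar\bv$ and $\bA_b\bx$, which determines the observations. On the orthogonal complement of $\operatorname{span}(\bar\bv,\bx)$, the rows remain independent and standard normal.

List the pairs $(b,S)$ in order of nondecreasing $|S|$, and index them by $p=1,\dots,p_*$, where $p_*\le B2^B$. For the pair $p=(b,S)$, do the following.
\begin{enumerate}
\item Reveal $\bA_b\bx_{S\setminus b}$, which determines $\bs_{b,S}$. Let $E_p\subset V_b$ be the span of all vectors to which $\bA_b$ has now been applied, including $\bar\bv$ and $\bx$.
\item Choose a unit vector $\bu_p\in\R^{Jm}$, orthogonal to the earlier vectors $\bu_{p'}$ of batch $b$, such that $\bs_{b,S}$ lies in the span of $\bu_p$ and those vectors. Use a fixed Gram--Schmidt rule that involves only the weights of batch $b$ found so far. This is possible since $Jm\ge2^B$.
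\item Reveal $\bA_b^T\bu_p$, which determines $\bA_b^T\bs_{b,S}$.
\end{enumerate}
By \eqref{update}, every vector multiplied here is determined by what was revealed earlier.

At any moment, consider each $\bA_b$ compressed, on both sides, to the orthogonal complements of the vectors by which it has been multiplied. Given the past, these compressions are independent standard Gaussian matrices on those complements. This follows by induction: a new product reveals at most one row or column of one compression, in a basis determined by the past, and the other entries are independent of it. Consequently, with auxiliary independent standard normal vectors $\bg_p'$, the vector
\[
\bg_p=P_{E_p}^\perp\bA_b^T\bu_p+P_{E_p}\bg_p'
\]
is standard normal given everything revealed before it and the earlier auxiliary vectors. Thus $\bg_1,\dots,\bg_{p_*}$ are independent and standard normal.

Next fix $p=(b,S)$, and condition instead on all batches other than $b$. Then $E_p$, $V_b$ and all the vectors $\bx_{S'\setminus b}$ are fixed, and $\bu_p$ is a function of $\bA_bP_{E_p}$. Since $\bar\bv\in E_p$, the matrix $\bA_bP_{E_p}^\perp$ is Gaussian and independent of $\bA_bP_{E_p}$. So $\bg_p$ is still standard normal, and it is therefore independent of $V_b$. As $\dim V_b\le C$, very likely
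\begin{equation}\label{small}
\|P_{V_b}\bg_p\|_2\le\gamma\sqrt d/(2\sqrt{p_*})\qquad\text{for all }p=(b,S).
\end{equation}

Apply \eqref{conc} with deviation $\gamma\sqrt d/4$ to $\sum_p\alpha_p\bg_p$, for each $\alpha$ in a $(\gamma/8)$-net of the unit sphere of $\R^{p_*}$. The net has at most $C$ points. By subadditivity, very likely
\begin{equation}\label{net}
\Big\|\sum_p\alpha_p\bg_p\Big\|_D\le\frac{1+\gamma/4}{1-\gamma/8}\sqrt d\,\|\alpha\|_2\le(1+\gamma/2)\sqrt d\,\|\alpha\|_2\qquad\text{for all }\alpha\in\R^{p_*}.
\end{equation}

Since $E_p\subset V_b$, we have $P_{V_b}^\perp\bA_b^T\bu_p=\bg_p-P_{V_b}\bg_p$. Expand each $\bs_{b,S}$ in the orthonormal vectors $\bu_p$ of its batch. The sum in \eqref{noise} becomes $\sum_p\alpha_p(\bg_p-P_{V_{b(p)}}\bg_p)$, where $b(p)$ is the batch of $p$ and $\|\alpha\|_2^2=\sum_{b\in S}\|\bs_{b,S}\|_2^2$. Now \eqref{small} and \eqref{net} give \eqref{noise}.

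\medskip\noindent\emph{Contraction.}
Assume \eqref{bias} and \eqref{noise}. We show by induction that $\|\bx_S-\bx\|_2\le r_t$ whenever $|S|=B-T+t$. This holds for $t=0$. If it holds for $t$ and $|S|=B-T+t+1$, then the argument of $P_K$ in \eqref{update} equals
\[
\bx+\frac{r_t}{|S|}\sum_{b\in S}\big(P_{V_b}\bA_b^T\bs_{b,S}-\bh_{b,S}\big)+\frac{r_t}{|S|}\sum_{b\in S}P_{V_b}^\perp\bA_b^T\bs_{b,S}.
\]
By \eqref{proj}, \eqref{bias}, \eqref{noise}, \eqref{snorm} and \eqref{budget},
\[
\frac{\|\bx_S-\bx\|_2}{r_t}\le\gamma+\Big(\frac{(1+\gamma)^3\,d}{(1-\gamma)^2|S|\,m\cF_t}\Big)^{1/2}\le\gamma+\Big(\frac{(1+\gamma)^3}{(1-\gamma)^2(1+19\gamma)}\Big)^{1/2}\le1-\gamma\le e^{-\beta}.
\]
The third inequality uses $(1+\gamma)^3\le1+4\gamma\le(1-6\gamma)(1+19\gamma)$, valid for $\gamma\le1/40$. Hence $\|\bv^+-\bx\|_2\le r_T=\kappa\rho_j$, and Lemma \ref{reduce} applies.
\end{proof}

\begin{rmk}[Comparison with the optimized Lloyd--Max quantizer]
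Theorem \ref{main} can be read as follows. For any $d\ge d(K)$ and $M\ge Cd$, a quantizer depending only on $Q$, $\delta$ and $M/d$ gives
\[
\|\hat\bx-\bx\|_2\le Q^{-M/((1+\delta)d)}
\]
with probability at least $1-C(M/d)e^{-d/C}$. This is at least $0.99$ once $d$ exceeds a constant multiple of $\log(M/d)$. To reach accuracy $\varepsilon$, the bound \eqref{old} asks for at least $d(K)/(Q\varepsilon)^2$ measurements, up to a constant, whereas \eqref{count} is logarithmic in $1/\varepsilon$. In addition, an uncertainty in $\|\bx\|_2$ enters the bound of \cite{Gu} as a term that does not decay with $M$. Here it affects only the constant $C$.
\end{rmk}

\subsection{Quantization robustness}

We now allow noise on both sides of the quantizer. Let $\Gamma(y\,|\,k)$ be a known channel from $\{0,\dots,Q-1\}$ to a finite set, with Shannon capacity $\operatorname{cap}(\Gamma)>0$ in nats. Suppose that $y_i$ is drawn, independently for each $i$, from
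\[
\Gamma\big(\cdot\,\big|\,f(\langle\ba_i,\bx\rangle+\nu_i)\big),
\]
where the $\nu_i$ are i.i.d., independent of $\bPhi$, and satisfy $\E|\nu_i|\le\varepsilon/\ell$.

\begin{thm}\label{robust}
In this model, the conclusion of Theorem \ref{main}(b) holds whenever
\[
M\operatorname{cap}(\Gamma)\ge(1+\delta)\,d(K)\log(1/\varepsilon),
\]
with a quantizer, decoder and constants that also depend on $\Gamma$. Conversely, let $K$ be a subspace of dimension $k\ge2$. Any scheme that uses the channel $M$ times, and recovers each unit vector of $K$ to within $\varepsilon$ with probability at least $p$, satisfies
\[
M\operatorname{cap}(\Gamma)\ge p\,(k-1)\log(1/\varepsilon)-\log2 .
\]
\end{thm}

\begin{proof}
Let $\pi$ be an input law that attains the capacity. Cut $\T$ into arcs of lengths $Q\pi(0),\dots,Q\pi(Q-1)$, and redefine $\phi$ as the index of the arc. Draw $Y$ from $\Gamma(\cdot\,|\,\phi(\Theta))$, and set $\cI=\operatorname{cap}(\Gamma)$ throughout. Then $I(\Theta;Y)=\cI$, so Lemma \ref{bruijn} holds. Put $\psi_{\sigma,\tau}(y,\cdot)=0$ if $\Prob(Y=y)=0$. Since the capacity is positive, we may name the symbols so that $\Gamma(1|1)>\Gamma(1|0)$. Realize the channel by independent uniform variables, one for each row. The noise enters the proof at three places.

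First, in Lemma \ref{init}, take $p(t)=\Gamma(1\,|\,f(t))$. Its weak limit is a constant plus $\gamma(\Gamma(1|1)-\Gamma(1|0))\one_{(1,\infty)}$, so again $F',\mu_0\ge c$. Translating $\varphi_r(t)$ or $t\varphi_r(t)$ by $\nu$ changes it by at most $C|\nu|$ in $L^1$. The $\nu_i$ therefore change $\E\chi_i$ and $\E z_i\chi_i$ by at most $C\varepsilon/\ell\le\sqrt{d/M_0}$, which alters only constants. The rest of that proof holds after conditioning on the noise as well as on $\bz$.

Second, the proof of \eqref{bias} needs $y_i=Y$ with probability $1-o(1)$. Since $\rho_j>\varepsilon$ for $j<L$, we have $\Delta\ge c\varepsilon$ and $\E|\nu_i|/\Delta=o(1)$. Adding $|\nu_i|$ to the bound in the last paragraph of the proof of Lemma \ref{couple} shows that $\langle\ba_i,\bx\rangle+\nu_i\in Z$ with probability $1-o(1)$. The chance that $\Theta$ lies within $|\nu_i|/\Delta$ of the end of an arc is also $o(1)$. Outside these exceptions and those of \eqref{good}, the channel input is $\phi(\Theta)$, so $y_i=Y$.

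Third, in the proof of \eqref{noise} we condition on all the noise variables at the outset. They are independent of the matrices, so that proof is unchanged. This establishes the first assertion.

For the converse, take $\bx$ uniform on the unit sphere of $K$. Then $I(\bx;\hat\bx\,|\,\bPhi)\le M\operatorname{cap}(\Gamma)$. If $\hat\bx$ were independent of $\bx$ given $\bPhi$, it would succeed with probability at most $\varepsilon^{k-1}$, by \eqref{cap}. The data processing inequality, applied to the indicator of success, gives $I(\bx;\hat\bx\,|\,\bPhi)\ge p(k-1)\log(1/\varepsilon)-\log2$.
\end{proof}

For example, suppose $Q=2$ and each bit is flipped with probability $\alpha<1/2$. The number of measurements then grows by the factor $1/(1-h_2(\alpha))$, where $h_2$ is the binary entropy in bits, and no smaller factor is possible.

\section{Conclusion}

One fixed $Q$-valued function of Gaussian measurements permits efficient recovery to accuracy $\varepsilon$ from $(1+\delta)d(K)\log_Q(1/\varepsilon)$ measurements. This replaces the polynomial rates of interval quantizers by an exponential rate with the best constant in the exponent, with or without channel noise.

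The optimality is in terms of $d(K)$ and is witnessed by subspaces. For a particular set, such as an $\ell_1$ ball at a sparse point, $d(K)$ may exceed the number of free parameters. As in \cite{Gu}, the guarantee is for each fixed signal, whereas those of \cite{CY,CG,B12} are uniform. The quantizer has steps of width about $\varepsilon$, and our constants grow rapidly as $\delta\to0$. We have not tested the scheme numerically.

\end{document}
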